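\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dmu}{\,\mathrm{d}\mu(t)}
\newcommand{\condabs}{\textnormal{cond}_{\textnormal{abs}}}
\newcommand{\condtwo}{\textnormal{cond}_{\textnormal{abs}}^{[2]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remarkplain}[theorem]{Remark}
\newenvironment{remark}{\begin{remarkplain}\normalfont}{\hfill$\diamond$\end{remarkplain}}
\newproof{proof}{Proof}
\journal{}

\begin{document}
\begin{frontmatter}

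\title{Limits to exact formulas for the level-2 condition number of matrix functions: NP-hardness for the exponential, the logarithm and the square root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Frobenius norm, the level-2 condition number of $f(A)$ is known in closed form for the inverse of any nonsingular matrix, and for Stieltjes and related functions of Hermitian positive definite matrices with a simple smallest eigenvalue. We show that such formulas cannot be expected in general. Suppose that the first five derivatives of $f$ at a rational point $\lambda$ are rational up to a common factor and satisfy three explicit nondegeneracy conditions. Then approximating the level-2 condition number at an $n\times n$ matrix with relative error $n^{-2}$ is NP-hard and, under the exponential time hypothesis, no polynomial-time algorithm estimates it within any constant factor. This applies to the exponential, the logarithm and the (inverse) square root, already for real matrices whose level-1 condition number is a fixed constant. For Stieltjes and related functions that satisfy the rationality condition we obtain a dichotomy: Either $f$ is a shifted inverse, up to constants, or the problem is hard in every neighborhood of $\lambda I$.
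\end{abstract}

\end{frontmatter}

\section{Introduction}

How strongly a matrix function $f(A)$, $A\in\C^{n\times n}$, reacts to errors in $A$ is governed by its Fr\'echet derivative, the linear map $L_f(A,\cdot)$ with $f(A+E)=f(A)+L_f(A,E)+o(\|E\|)$. We measure perturbations, which may be complex, in the Frobenius norm. The absolute condition number
\[
\condabs(f,A)=\max_{\|E\|_F=1}\|L_f(A,E)\|_F
\]
is then the largest singular value of a matrix of size $n^2\times n^2$; see~\cite[Chapter~3]{Higham2008}. Its own sensitivity is described by the \emph{level-2 condition number}
\begin{equation}\label{eq:level2}
\condtwo(f,A)=\lim_{h\to0^+}\Lambda_h(A),\qquad
\Lambda_h(A)=\max_{\|Z\|_F\le h}\frac{|\condabs(f,A+Z)-\condabs(f,A)|}{h}.
\end{equation}

This notion goes back to Demmel~\cite{Demmel1987} and D.~J.~Higham~\cite{Higham1995}, who found that the two levels are closely tied to each other in problems such as matrix inversion. For general matrix functions it was studied by N.~J.~Higham and Relton~\cite{HighamRelton2014}. They bound~\eqref{eq:level2} in terms of the second Fr\'echet derivative $L_f^{(2)}(A,\cdot,\cdot)$ and determine it in special cases. In particular,
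\begin{equation}\label{eq:inverse}
\condtwo(z^{-1},A)=2\|A^{-1}\|_2^3\qquad\text{for every nonsingular }A.
\end{equation}
Schweitzer~\cite[Corollary~8]{Schweitzer2023} proved that
\begin{equation}\label{eq:hpd}
\condtwo(f,A)=|f''(\lambda_{\min})|
\end{equation}
if $f(z)$ or $f(z)/z$ is a Stieltjes function and $A$ is Hermitian positive definite with a simple smallest eigenvalue $\lambda_{\min}$. He emphasizes how cheaply~\eqref{eq:hpd} can be evaluated, observes that~\eqref{eq:inverse} needs no structure in $A$, and asks for formulas or bounds for further functions and matrices. Arslan, Relton and Schweitzer~\cite[Section~3.4]{ArslanReltonSchweitzer} report that no algorithm for the exact value is known outside of such special cases, and they resort to maximizing a difference quotient by direct search.

We prove that there is a complexity-theoretic obstruction. Under a condition on five Taylor coefficients of $f$ (Assumption~\ref{ass:main}), the problem of finding the matrix of most concentrated singular values in a given subspace can be encoded in $\condtwo(f,A)$ (Theorem~\ref{the:main}). Consequently, the level-2 condition number of $e^A$, $\log A$ or $A^{\pm1/2}$ is NP-hard to compute and, under the exponential time hypothesis, not even its order of magnitude can be found in polynomial time. Among the functions covered by~\eqref{eq:hpd} whose coefficients meet our rationality requirement, only those of the form $a+b/(z+t)$ escape, and for all others the hard matrices come arbitrarily close to a multiple of the identity. These are worst-case statements, and the matrices that we construct are not diagonalizable. We are not aware of earlier hardness results for~\eqref{eq:level2}.

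We proceed in four stages. Section~\ref{sec:block} expresses the level-2 condition number through singular vectors of $L_f(A,\cdot)$ and exhibits block diagonal matrices that are worse conditioned than each of their blocks. In Section~\ref{sec:building}, we refine such a matrix into a building block of fixed size. Section~\ref{sec:subspace} couples many copies of it in order to prescribe the singular vectors, and Section~\ref{sec:hardness} derives the hardness results. We close with open questions in Section~\ref{sec:conclusions}.

\section{The level-2 condition number of block diagonal matrices}\label{sec:block}

We first specify the functions under consideration. We then derive the formula on which the reduction rests and show that there are matrices to which it applies.

\subsection{Assumptions on the function}

\begin{assumption}\label{ass:main}
The function $f(z)=\sum_{j\ge0}f_j(z-\lambda)^j$ is analytic at $\lambda\in\mathbb{Q}$, and
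\begin{itemize}
\item[(i)] $f_1,\dots,f_5$ are rational multiples of one nonzero number,
\item[(ii)] $f_2\ne0$, $f_2f_4\ne f_3^2$ and $f_3f_5\ne f_4^2$.
\end{itemize}
\end{assumption}

We say that $f$ is \emph{of Stieltjes type at $\lambda$} if, near $\lambda$,
\begin{equation}\label{eq:stieltjes}
f'(z)=\pm\int\frac{\dmu}{(z+t)^2},
\end{equation}
where $\mu$ is a nonnegative measure on whose support $\lambda+t$ is positive and bounded away from zero. If $f(z)$ or $f(z)/z$ is a Stieltjes function in the sense of~\cite{Schweitzer2023}, then $f$ is of Stieltjes type at every $\lambda>0$. From~\eqref{eq:stieltjes} we get
\begin{equation}\label{eq:moments}
f_j=\pm(-1)^{j-1}\int(\lambda+t)^{-j-1}\dmu,\qquad j\ge1.
\end{equation}
By the Cauchy--Schwarz inequality, (ii) therefore holds whenever the support of $\mu$ has at least two points.

Assumption~\ref{ass:main} is fulfilled by $e^z$ at $\lambda=0$, and at $\lambda=1$ by $\log z$ and by $z^\alpha$ with rational $\alpha\notin\{-1,0,1,2,3\}$. The logarithm and the powers with $0<|\alpha|<1$ are of Stieltjes type.

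Until the end of Section~\ref{sec:subspace}, Assumption~\ref{ass:main} is in force. Multiplying $f$ by a constant only rescales the condition numbers, so we take $f_1,\dots,f_5\in\mathbb{Q}$. We put $\F=\R$ if $f$ is of Stieltjes type at $\lambda$ or if $f_3f_5<f_4^2$, as is the case for the exponential, and $\F=\C$ otherwise. A matrix is called \emph{rational} if the real and imaginary parts of its entries are rational.

\subsection{A formula in terms of singular vectors}

We use the inner product $\ip{E}{F}=\tr(F^*E)$. A \emph{top pair} of a linear map $L$ of norm $\sigma>0$ is a pair $(E,F)$ with $L(E)=\sigma F$ and $L^*(F)=\sigma E$. It is \emph{normalized} if $\|E\|_F=1$. The first components of the top pairs form the \emph{top space} of $L$. The following lemma is standard first-order perturbation theory for a multiple eigenvalue; cf.~\cite[Chapter~II]{Kato1976}.

\begin{lemma}\label{lem:first_order}
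Let $f$ be analytic near the spectrum of $A$, and let $\sigma=\condabs(f,A)>0$. Put
$\varphi(Z)=\max\operatorname{Re}\ip{L_f^{(2)}(A,E,Z)}{F}$, where the maximum is over the normalized top pairs of $L_f(A,\cdot)$. Then
\begin{equation}\label{eq:expansion}
\condabs(f,A+Z)=\sigma+\varphi(Z)+\calO(\|Z\|_F^2)
\qquad\text{and}\qquad
\condtwo(f,A)=\max_{\|Z\|_F=1}\varphi(Z).
\end{equation}
\end{lemma}
\begin{proof}
Let the largest eigenvalue of a Hermitian matrix $B$ have distance at least $\delta$ from the rest of the spectrum. Let $\Delta$ be Hermitian with $\|\Delta\|_2\le\delta/4$, and let $\Delta_{11}$ be its compression to the corresponding eigenspace. A Schur complement argument gives
\begin{equation}\label{eq:gap}
0\le\lambda_{\max}(B+\Delta)-\lambda_{\max}(B)-\lambda_{\max}(\Delta_{11})\le2\|\Delta\|_2^2/\delta .
\end{equation}
Applying this to $B=L_f(A,\cdot)^*L_f(A,\cdot)$ and taking square roots yields the first formula. The second follows because $-\varphi(Z)\le\varphi(-Z)$.\hfill\qed
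\end{proof}

From now on, $N$ and $M$ (with or without subscripts) denote square matrices whose third power vanishes. Their sizes may differ. We define
\[
K_{N,M}(E)=\sum_{a,b=0}^2f_{a+b+1}N^aEM^b,\qquad \kappa(N,M)=\max_{\|E\|_F=1}\|K_{N,M}(E)\|_F .
\]
Since $\tr(K_{N,M}(E)E')=\tr(E\,K_{M,N}(E'))$, the maps $K_{N,M}$ and $K_{M,N}$ have the same singular values. Moreover, $K_{N,M}^*=K_{N^*,M^*}$ and $\kappa(N_1\oplus N_2,M)=\max_i\kappa(N_i,M)$. If $N_1$ is the restriction of $N$ to an invariant subspace, written in an orthonormal basis, then $K_{N_1,M}$ is a restriction of $K_{N,M}$. Together with the symmetry of $\kappa$, this shows that
\begin{equation}\label{eq:restriction}
\kappa(N_1,M)\le\kappa(N,M),\qquad\kappa(N_1,N_1)\le\kappa(N_1,N)\le\kappa(N,N).
\end{equation}
Restricting to a null vector, we see that~\eqref{eq:restriction} also holds for a zero matrix $N_1$ of any size.

We call the pair $(N,M)$ \emph{dominant} if $\kappa(N,M)>\max\{\kappa(N,N),\kappa(M,M)\}$.

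\begin{proposition}\label{prop:block}
Let $(N,M)$ be dominant and $A=\lambda I+(N\oplus M)$. Then $\condabs(f,A)=\kappa(N,M)$ and
\[
\condtwo(f,A)=\max\big(\|\Gamma_1\|_F^2+\|\Gamma_2\|_F^2\big)^{1/2},
\]
where the maximum is over the normalized top pairs $(E,F)$ of $K_{N,M}$ and
\begin{equation}\label{eq:Gamma}
\Gamma_1=\sum_{a,b,c=0}^2f_{a+b+c+2}N^aEM^bF^*N^c,\qquad
\Gamma_2=\sum_{a,b,c=0}^2f_{a+b+c+2}M^aF^*N^bEM^c .
\end{equation}
\end{proposition}
\begin{proof}
The map $L_f(A,\cdot)$ acts on the four blocks of its argument as $K_{N,N}$, $K_{N,M}$, $K_{M,N}$ and $K_{M,M}$. This gives the first claim. By dominance, the top pairs of $L_f(A,\cdot)$ are
\[
\widehat E=\begin{bmatrix}0&E\\E'&0\end{bmatrix},\qquad\widehat F=\begin{bmatrix}0&F\\F'&0\end{bmatrix},
\]
where $(E,F)$ is a top pair of $K_{N,M}$ and $(E',F')$ is one of $K_{M,N}$. The latter means that $(F'^*,E'^*)$ is a top pair of $K_{N,M}$.

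With $R=(\zeta I-A)^{-1}$, the integral representation in~\cite[Theorem~2]{Schweitzer2023} gives
\[
\tr\big(L_f^{(2)}(A,X,Z)\,Y\big)=\frac1{2\pi i}\oint f(\zeta)\tr(RXRZRY+RZRXRY)\,\mathrm{d}\zeta,
\]
which is symmetric in $X$ and $Y$. Insert $X=\widehat E$, $Y=\widehat F^*$ and $R=\sum_{a=0}^2(\zeta-\lambda)^{-a-1}(N\oplus M)^a$. As $R$ is block diagonal, only the terms pairing $E$ with $F^*$ and those pairing $E'$ with $F'^*$ survive. The former sum to $\tr(Z_{11}\Gamma_1)+\tr(Z_{22}\Gamma_2)$. By symmetry, the latter give the same expression for the top pair $(F'^*,E'^*)$. Both contributions are homogeneous of degree two in the pair, and $\|E\|_F^2+\|E'\|_F^2=1$. Hence the maximum in Lemma~\ref{lem:first_order} is attained with $E'=0$. Maximizing over $Z$ finishes the proof.\hfill\qed
\end{proof}

\subsection{Existence of dominant pairs}

For the inverse, $\kappa(N,M)^2=\kappa(N,N)\kappa(M,M)$, so that no pair is dominant. Our functions behave differently. The argument for functions of Stieltjes type below adapts reflection positivity~\cite{Lieb1989} and the Perron--Frobenius theory of positive maps~\cite{EvansHoeghKrohn1978}.

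\begin{lemma}\label{lem:dominant}
There is a dominant pair of rational matrices $N,M\in\F^{3\times3}$ such that $M^2\ne0$ and the top space of $K_{N,M}$ is one-dimensional. If $f$ is of Stieltjes type at $\lambda$, then $N$ and $M$ can be chosen arbitrarily small.
\end{lemma}
\begin{proof}
First let $f$ be of Stieltjes type. For any rational $s>0$ put $N=s(e_1e_2^T+2e_2e_3^T)$. We claim that $(N,N^*)$ has the required properties. With $R_t(N)=((\lambda+t)I+N)^{-1}$, formula~\eqref{eq:moments} gives
\[
K_{N,M}(E)=\pm\int R_t(N)\,E\,R_t(M)\dmu .
\]
We may assume that the sign is positive. By Assumption~\ref{ass:main}(ii), the support of $\mu$ has at least two points.

Let $M\in\{N,N^*\}$ and suppose that $\kappa(N,M)\ge\kappa_*:=\kappa(N,N^*)$. Take a normalized top pair of $K_{N,M}$ with singular value decompositions $E=U_1\Sigma U_2^*$ and $F=\widehat U_1\widehat\Sigma\widehat U_2^*$, and set
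\[
X_t=\widehat\Sigma^{1/2}\widehat U_1^*R_t(N)U_1\Sigma^{1/2},\qquad
Y_t=\widehat\Sigma^{1/2}\widehat U_2^*R_t(M^*)U_2\Sigma^{1/2}.
\]
Then $\kappa(N,M)=\int\ip{X_t}{Y_t}\dmu$. With $E_+=U_1\Sigma U_1^*$ and $F_+=\widehat U_1\widehat\Sigma\widehat U_1^*$, we have
\[
\int\|X_t\|_F^2\dmu=\ip{K_{N,N^*}(E_+)}{F_+}\le\kappa_*,
\]
and likewise $\int\|Y_t\|_F^2\dmu\le\kappa(M^*,M)=\kappa_*$. Thus $\int\|X_t-Y_t\|_F^2\dmu\le0$. It follows that $X_t=Y_t$ on the support of $\mu$ and that $(E_+,F_+)$ is a top pair of $K_{N,N^*}$, that is,
\[
\kappa_*F_+=\int R_t(N)E_+R_t(N)^*\dmu,\qquad\kappa_*E_+=\int R_t(N)^*F_+R_t(N)\dmu .
\]
The integrands are positive semidefinite. For $t$ in the support, $R_t(N)$ therefore maps $\ran E_+$ into $\ran F_+$, and $R_t(N)^*$ maps $\ran F_+$ into $\ran E_+$. Comparing dimensions, both maps are onto, so that
\[
((\lambda+t)I+N)\ran F_+=\ran E_+,\qquad((\lambda+t)I+N^*)\ran E_+=\ran F_+ .
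\]
Using two values of $t$, we find that the two ranges coincide and are invariant under $N$ and $N^*$. Since $N$ has a single Jordan block, they equal $\C^3$. Hence $E$ and $F$ are nonsingular. Every two-dimensional space of complex square matrices contains a nonzero singular matrix, so the top space is one-dimensional.

We can now cancel $\Sigma$ and $\widehat\Sigma$ in $X_t=Y_t$ and invert, which gives
\[
U_1^*((\lambda+t)I+N)\widehat U_1=U_2^*((\lambda+t)I+M^*)\widehat U_2
\]
for two values of $t$. Thus $U_2U_1^*=\widehat U_2\widehat U_1^*$, and this unitary matrix conjugates $N$ into $M^*$. For $M=N$ this is impossible, because $\tr((N^*N)^2NN^*)=4s^6$ while $\tr((NN^*)^2N^*N)=16s^6$. Therefore $\kappa(N^*,N^*)=\kappa(N,N)<\kappa_*$, and the claim is proved.

In the remaining cases, the bilinear form $\psi(u,v)=\sum_{a,b=1}^2f_{a+b+1}u_av_b$ on $\F^2$ is nondegenerate, and it is indefinite if $\F=\R$. So there is a basis $u,v$ with $\psi(u,u)=\psi(v,v)=0$ and $\psi(u,v)\ne0$, and we may assume $v_2\ne0$. Let
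\[
N_u=\begin{bmatrix}0&s&s^2u_1\\0&0&su_2\\0&0&0\end{bmatrix}.
\]
As $s\to\infty$, we have $N_u^a=s^2u_ae_1e_3^T+\calO(s)$ for $a=1,2$. Hence $s^{-4}K_{N_u,N_v}$ tends to the rank-one map $E\mapsto\psi(u,v)e_1e_3^TEe_1e_3^T$, whereas $s^{-4}K_{N_u,N_u}$ and $s^{-4}K_{N_v,N_v}$ tend to zero. For large $s$, the pair $(N_u,N_v)$ has all required properties except possibly rationality. They persist when the entries above the diagonal are replaced by nearby rational numbers.\hfill\qed
\end{proof}

\section{A building block of fixed size}\label{sec:building}

We now fix the matrix $M$ from Lemma~\ref{lem:dominant} and a number $\rho$ larger than the spectral norms of both matrices in that lemma. Our aim is to replace $N$ by a matrix that can be deformed in several independent ways without changing $\kappa(N,M)$.

\subsection{Similarity transformations and a rigidity lemma}

Given $K=K_{N,M}$, a number $\sigma>0$ and Hermitian matrices $P,Q$, define the self-adjoint operator
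\[
H(P,Q)E=\sigma^2PEQ-K^*(P\,K(E)\,Q).
\]
It is bilinear in $(P,Q)$. If $P=C^*C$ and $Q=RR^*$ with $C$ and $R$ nonsingular, then
\begin{equation}\label{eq:metric}
\ip{H(P,Q)E}{E}=\sigma^2\|CER\|_F^2-\|K_{CNC^{-1},R^{-1}MR}(CER)\|_F^2 .
\end{equation}
Thus $H(P,Q)$ is positive semidefinite with kernel $\mathcal V\ne\{0\}$ if and only if $K_{CNC^{-1},R^{-1}MR}$ has norm $\sigma$ and top space $C\mathcal VR$.

\begin{lemma}\label{lem:decrease}
Let $N$ have entries in $\F$, let $(N,M)$ be dominant and let $\sigma=\kappa(N,M)$. There is a matrix $P\succ0$ over $\F$ with $H(P,I)\succ0$. With $C_s=(I+sP)^{1/2}$, we have $\kappa(C_sNC_s^{-1},M)\le\sigma-cs$ for some $c>0$ and all small $s>0$. In particular, $\condtwo(f,\lambda I+(N\oplus M))>0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:restriction}, $\kappa(0,M)\le\kappa(M,M)<\sigma$. A nilpotent matrix is similar over $\F$ to arbitrarily small matrices, so~\eqref{eq:metric} provides $P$. The other claims follow from $H(I+sP,I)\succeq sH(P,I)$ and $C_sNC_s^{-1}=N+\calO(s)$.\hfill\qed
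\end{proof}

Write $K_{N,M}(E)=\sum_{a=0}^2N^aEB_a$ with $B_a=\sum_{b=0}^2f_{a+b+1}M^b$, and let
\[
T(x)=\sigma^{-1}(B_0+B_1x+B_2x^2).
\]
The matrix $B_1$ is nonsingular because $f_2\ne0$.

\begin{lemma}\label{lem:rigid}
For all but finitely many $\sigma>0$, the following holds. If $X,Y,W\in\C^{3\times3}$ satisfy
\begin{equation}\label{eq:riccati}
XT(x)-T(x)Y+T(x)WT(x)\equiv W^*\pmod{x^3},
\end{equation}
then $W=0$ and $X=Y$ is a polynomial in $M$.
\end{lemma}
\begin{proof}
With $B(x)=\sigma T(x)$, $\widetilde W=\sigma W$ and $s=\sigma^{-2}$, the condition reads $XB-BY+sB\widetilde WB\equiv\widetilde W^*$. This is a real-linear system whose coefficients are affine in $s$, and the stated triples solve it for every $s$. It suffices to show that there are no other solutions for $s=0$, because a minor that is nonzero at $s=0$ has only finitely many zeros.

For $s=0$ we have $XB_1=B_1Y$ and $XB_2=B_2Y$. Hence $X$ commutes with
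\[
B_2B_1^{-1}=\frac{f_3}{f_2}I+\frac{f_2f_4-f_3^2}{f_2^2}M+cM^2,
\]
where the value of $c$ is irrelevant. The coefficient of $M$ is nonzero, so $X$ commutes with $M$. As $M$ has a single Jordan block, $X$ is a polynomial in $M$. Then $Y=X$ and $\widetilde W=0$.\hfill\qed
\end{proof}

\subsection{A singular vector that generates a full block Krylov space}

Call a matrix $N$ over $\F$ \emph{suitable} if $\|N\|_2<\rho$, the pair $(N,M)$ is dominant, the top space of $K_{N,M}$ is one-dimensional, and $\kappa(N,M)$ is not one of the exceptional values in Lemma~\ref{lem:rigid}. Suitability is an open condition among the matrices of a given size with $N^3=0$. Suitable matrices exist by Lemmas~\ref{lem:dominant} and~\ref{lem:decrease}. We always choose their top pairs nonzero and with entries in $\F$.

\begin{lemma}\label{lem:krylov}
There is a suitable $N\in\F^{9\times9}$, with top pair $(E,F)$, such that $[E,\,NE,\,N^2E]$ is nonsingular and $\kappa(N,M)$ is rational.
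\end{lemma}
\begin{proof}
Among all suitable matrices of all sizes, choose $N$ such that the rank of the six-column matrix $[E,\,F]$ is maximal, and let $\sigma=\kappa(N,M)$.

\emph{Step 1: Attaching a small block.}
Let $N_2\in\F^{m\times m}$ be small. By~\eqref{eq:restriction} and continuity, $\mathcal T=\sigma^{-1}K_{N_2,M}$ has norm less than one and $N\oplus N_2$ is suitable. Given a matrix $Z$ over $\F$ of appropriate size, put
\[
C_\eta=\begin{bmatrix}I&0\\\eta Z&I\end{bmatrix},\qquad N_\eta=C_\eta(N\oplus N_2)C_\eta^{-1}.
\]
For small real $\eta$, the matrix $N_\eta$ is suitable. Its top space is spanned by $C_\eta E_\eta$, where $E_\eta$ is smooth in $\eta$ and
\begin{equation}\label{eq:Eeta}
E_\eta=\begin{bmatrix}E+\calO(\eta)\\\eta D+\calO(\eta^2)\end{bmatrix}
\end{equation}
for some $D\in\F^{m\times3}$. We have $H(C_\eta^*C_\eta,I)E_\eta=0$ when $H$ is formed from $N\oplus N_2$, $M$ and the number $\kappa(N_\eta,M)$. The terms of order $\eta$ in the second block row of this equation give
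\begin{equation}\label{eq:D}
D+ZE=\mathcal T^*\big(\mathcal T(D)+ZF\big),
\end{equation}
which determines $D$ uniquely.

\emph{Step 2: The matrix $[E,\,F]$ has rank six.}
Let $\mathcal R\subseteq\F^{1\times6}$ be its row space, and let $\mathcal R^m$ be the space of $m\times6$ matrices with rows in $\mathcal R$. By maximality, $[E_\eta,\,\sigma^{-1}K_{N\oplus N_2,M}(E_\eta)]$ has rank at most $\dim\mathcal R$. Dividing its second block row by $\eta$ and letting $\eta\to0$ shows that $[D,\,\mathcal T(D)]\in\mathcal R^m$.

Equip $\F^{m\times6}$ with the indefinite inner product $\tr(Y_1JY_2^*)$, where $J=I_3\oplus(-I_3)$. The subspaces
\[
\mathcal G_+=\{[D',\,\mathcal T(D')]:D'\in\F^{m\times3}\},\qquad
\mathcal G_-=\{[\mathcal T^*(D'),\,D']:D'\in\F^{m\times3}\}
\]
are positive and negative definite, respectively. They are orthogonal and complementary, so the projector $\Pi$ onto $\mathcal G_+$ along $\mathcal G_-$ is self-adjoint for this inner product. Equation~\eqref{eq:D} says that $\Pi(Z[E,\,F])=-[D,\,\mathcal T(D)]$. Since $Z$ is arbitrary, $\mathcal R^m$ is invariant under $\Pi$.

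Taking $m=1$ and $N_2=0$, we get $\mathcal R=(\mathcal R\cap\mathcal G_+)\oplus(\mathcal R\cap\mathcal G_-)$, so the inner product is nondegenerate on $\mathcal R$. Let $y\mapsto y\Theta$ be the $J$-orthogonal projector onto $\mathcal R$. Then $\Theta J$ is Hermitian, and we can write
\[
\Theta=\begin{bmatrix}X&-W^*\\W&Y\end{bmatrix}.
\]

Next take $m=3$, and let $N_2$ be $s$ times the lower shift, with $s>0$ small. The self-adjoint operator $\Pi$ leaves $\mathcal R^3$ invariant, and hence also its $J$-orthogonal complement. It therefore commutes with right multiplication by $\Theta$, which implies $\mathcal G_+\Theta\subseteq\mathcal G_+$. Identify a matrix with rows $d_0,d_1,d_2$ with the polynomial $\sum_js^{-j}d_jx^j$. Then $\mathcal T$ becomes right multiplication by $T(x)$ modulo $x^3$, and the inclusion becomes
\[
(X+T(x)W)\,T(x)\equiv-W^*+T(x)Y\pmod{x^3}.
\]
Thus $(iX,iY,iW)$ solves~\eqref{eq:riccati}. By Lemma~\ref{lem:rigid}, $\Theta=X\oplus X$ has only one eigenvalue. Being a nonzero projector, it is the identity, so $\dim\mathcal R=6$.

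\emph{Step 3: Restriction to a Krylov space.}
Let
\begin{equation}\label{eq:SV}
S=\begin{bmatrix}0&0&0\\I_3&0&0\\0&I_3&0\end{bmatrix},\qquad V=\begin{bmatrix}I_3\\0\\0\end{bmatrix},
\end{equation}
and apply Step~1 with $N_2=sS$ for small $s>0$. By Step~2 we can choose $Z$ with $Z[E,\,F]=-[V,\,\mathcal T(V)]$. Then $D=V$ solves~\eqref{eq:D}. By~\eqref{eq:Eeta}, the last nine rows of $[E_\eta,\,(N\oplus N_2)E_\eta,\,(N\oplus N_2)^2E_\eta]$ are
\[
\eta\,(I_3\oplus sI_3\oplus s^2I_3)+\calO(\eta^2).
\]
For small $\eta\ne0$, the columns of $C_\eta E_\eta$ thus generate an invariant subspace of $N_\eta$ of dimension nine. Restricting $N_\eta$ to this subspace preserves $\kappa(N_\eta,M)$ and the top space, so the restriction is suitable by~\eqref{eq:restriction}. Its block Krylov matrix is nonsingular. Finally, by Lemma~\ref{lem:decrease} and the intermediate value theorem, a similarity transformation arbitrarily close to the identity makes $\kappa$ rational. It preserves the other properties, which are open.\hfill\qed
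\end{proof}

\subsection{Independent deformations}

We fix $\sigma$ to be the rational number $\kappa(N,M)$ from Lemma~\ref{lem:krylov}. In the basis formed by the columns of $C=[E,\,NE,\,N^2E]$, the matrices $N$ and $E$ become the matrices $S$ and $V$ in~\eqref{eq:SV}. In this subsection, $H$ is formed from $S$, $M$ and $\sigma$, and
\[
\beta(P,Q)=\ip{H(P,Q)V}{V}.
\]

\begin{proposition}\label{prop:building}
There are rational Hermitian matrices $P_0,\dots,P_3\in\F^{9\times9}$ and $Q_0,Q_1,Q_2\in\F^{3\times3}$ with the following properties.
\begin{itemize}
\item[(a)] $P_0\succ0$, and $H(P_0,I)$ is positive semidefinite with kernel spanned by $V$. The matrix $N_0=P_0^{1/2}SP_0^{-1/2}$ satisfies $\|N_0\|_2<\rho$, and $(N_0,M)$ is dominant.
\item[(b)] $H(P_i,I)V=0$ and $\beta(P_i,Q_j)=\delta_{ij}$ for $i,j\in\{0,1,2\}$.
\item[(c)] $\beta(P_3,I)=1$.
\end{itemize}
\end{proposition}
\begin{proof}
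Let $\mathcal L$ be the real vector space of Hermitian $P\in\F^{9\times9}$ with $H(P,I)V=0$. Both $\mathcal L$ and $\beta$ are defined by rational data. We first show that the bilinear form $\beta$ has rank at least three when its first argument is restricted to $\mathcal L$.

Suppose that $Q\in\F^{3\times3}$ is Hermitian and that $\beta(\cdot,Q)$ vanishes on $\mathcal L$. Then there is $D\in\F^{9\times3}$ with $\beta(P,Q)=\operatorname{Re}\ip{H(P,I)V}{D}$ for all Hermitian $P$ over $\F$. With $V'=\sigma^{-1}K_{S,M}(V)$ and $D'=\sigma^{-1}K_{S,M}(D)$, this means
\[
\tr\big(P(VQV^*-V'QV'^*)\big)=\operatorname{Re}\tr\big(P(VD^*-V'D'^*)\big)
\]
for all such $P$. Equivalently, $\Xi J\Psi^*+\Psi J\Xi^*=0$ for $\Xi=[V,\,V']$ and $\Psi=[D-VQ,\,D'-V'Q]$. Since $B_1$ is nonsingular, $\Xi$ has full column rank. Multiplying from the right by $\Xi(\Xi^*\Xi)^{-1}$ shows that $\Psi=\Xi\Theta$ for some $\Theta$, and substituting this shows that $\Theta J$ is skew-Hermitian. Hence
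\[
D=V(Q+\Theta_1)+V'W,\qquad D'=VW^*+V'(Q+\Theta_2)
\]
with skew-Hermitian $\Theta_1,\Theta_2$ and some $W$.

Identify a $9\times3$ matrix with the matrix polynomial whose coefficients are its three blocks. Then $V$ becomes $I$, $V'$ becomes $T(x)$, and $D'(x)\equiv D(x)T(x)$. So $(Q+\Theta_1,Q+\Theta_2,W)$ solves~\eqref{eq:riccati}, and $Q$ is the Hermitian part of a polynomial in $M$ with coefficients in $\F$. For $\F=\R$, such $Q$ span at most three of the six available dimensions. For $\F=\C$, they span at most six of nine. This proves the rank bound.

The matrices satisfying (a) form an open subset of $\mathcal L$, which contains $C^*C$ by~\eqref{eq:metric}. We choose a rational $P_0$ in it with $\beta(P_0,\cdot)\ne0$. The rank bound then provides $P_1,P_2$ and $Q_0,Q_1,Q_2$ as in (b). Finally, $\beta(\cdot,I)$ is not identically zero by Lemma~\ref{lem:decrease}, which gives (c).\hfill\qed
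\end{proof}

\section{Encoding a subspace in the level-2 condition number}\label{sec:subspace}

For a nonzero subspace $\mathcal X\subseteq\C^{p\times q}$, let
\[
\nu(\mathcal X)=\max_{0\ne X\in\mathcal X}\frac{\|X^*X\|_F}{\|X\|_F^2}.
\]
This number lies in $[q^{-1/2},1]$ and equals one exactly when $\mathcal X$ contains a matrix of rank one. Quantities of this kind are well known in quantum information theory; see~\cite{HarrowMontanaro2013}.

\begin{theorem}\label{the:main}
Let $f$ satisfy Assumption~\ref{ass:main}. There are constants $\sigma,\gamma,\rho>0$ and a deterministic polynomial-time algorithm with the following property. Given a basis of integer matrices $X_1,\dots,X_r$ of a subspace $\mathcal X\subseteq\C^{p\times q}$ and a rational $\varepsilon\in(0,1)$, it computes a rational $A\in\F^{n\times n}$, $n\ge9rq$, and a rational $h>0$ such that
\begin{itemize}
\item[(i)] $(A-\lambda I)^3=0$, $\|A-\lambda I\|_2<\rho$ and $\condabs(f,A)=\sigma$,
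\item[(ii)] $|\condtwo(f,A)-\gamma\,\nu(\mathcal X)|\le\varepsilon$,
\item[(iii)] $|\Lambda_h(A')-\gamma\,\nu(\mathcal X)|\le\varepsilon$ whenever $\|A'-A\|_F\le h^2$.
\end{itemize}
If $f$ is of Stieltjes type at $\lambda$, then $\rho>0$ can be prescribed arbitrarily, with $\sigma$, $\gamma$ and the algorithm depending on it.
\end{theorem}

The proof couples copies of the building block so weakly that a prescribed operator appears as a Schur complement. This is the idea of the perturbation gadgets of Kempe, Kitaev and Regev~\cite{KempeKitaevRegev2006}. An approximate simulation does not suffice for (ii), however, since the top space collapses under the slightest splitting of the largest singular value. We therefore make the multiplicity exact by a fixed point argument. Lemma~\ref{lem:krylov} then allows us to express it by \emph{linear} equations, so that we can round to rational numbers within a subspace, in the spirit of Peyrl and Parrilo~\cite{PeyrlParrilo2008}.

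\begin{proof}
The finitely many rational numbers in $M$, $\sigma$ and Proposition~\ref{prop:building} do not depend on the input and are built into the algorithm. We set $\gamma=\condtwo(f,\lambda I+(N_0\oplus M))$, which is positive by Lemma~\ref{lem:decrease}.

\emph{Step 1: The subspace as a kernel.}
For $c\in\C^r$ write $X(c)=\sum_jc_jX_j$ and $U(c)=c\otimes I_q$, and let $\mathcal U=\{U(c):c\in\C^r\}$. For rational $\theta>0$, the block matrix $G=[X_j^*X_k]_{j,k=1}^r+\theta I_{rq}$ is positive definite, and $U(c)^*GU(c)=X(c)^*X(c)+\theta\|c\|_2^2I_q$. Hence
\[
\nu_G=\max_{c\ne0}\frac{\|U(c)^*GU(c)\|_F}{\tr(U(c)^*GU(c))}
\]
differs from $\nu(\mathcal X)$ by at most $\theta q/\lambda_{\min}([\tr X_j^*X_k]_{j,k})$. The nonzero eigenvalues of a rational positive semidefinite matrix of bit length $\ell$ are at least $2^{-\mathrm{poly}(\ell)}$. We can thus choose $\theta$ of polynomial bit length with $\gamma|\nu_G-\nu(\mathcal X)|\le\varepsilon/2$.

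Let $W_1=\diag(1,\dots,q)$, let $W_2$ be the $q\times q$ matrix of all ones, and put $\widehat W_i=I_r\otimes W_i$. On $\C^{rq\times q}$, define the self-adjoint operator
\[
\mathcal E(Y)=\sum_{i=1}^2\Big(\widehat W_iG\widehat W_iY-(\widehat W_iG+G\widehat W_i)YW_i+GYW_i^2\Big).
\]
It satisfies $\ip{\mathcal E(Y)}{Y}=\sum_i\|G^{1/2}(\widehat W_iY-YW_i)\|_F^2$. Only multiples of $I_q$ commute with both $W_1$ and $W_2$, so $\mathcal E$ is positive semidefinite with kernel $\mathcal U$.

Compute an integer $\omega\ge2$ of polynomial bit length that bounds $r$, $q$, $\|G\|_2$, $\|G^{-1}\|_2$ and the reciprocals of the nonzero eigenvalues of $\mathcal E$. In the rest of the proof, $\calO(\tau^k)$ denotes a quantity of norm at most $\omega^{c_0}\tau^k$, and $\Omega(\tau^k)$ denotes a number that is at least $\omega^{-c_0}\tau^k$, with constants $c_0$ independent of the input. We take $\tau=(\varepsilon/\omega)^{c_1}$ for a sufficiently large fixed integer $c_1$.

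\emph{Step 2: Coupling copies of the building block.}
For Hermitian $\Delta\in\F^{r\times r}$ with $\|\Delta\|_2\le1/(2\omega)$, define
\begin{align*}
P(\Delta)&=P_0\otimes G+\tau\sum_{i=1}^2P_i\otimes(\widehat W_iG+G\widehat W_i)
+\tau^3P_3\otimes\Big(\sum_{i=1}^2\widehat W_iG\widehat W_i+\Delta\otimes I_q\Big),\\
R&=I_{3q}-\frac{\tau^2}2\sum_{i=1}^2Q_i\otimes W_i+\frac{\tau^3}2\,Q_0\otimes(W_1^2+W_2^2),\qquad Q=R^2 .
\end{align*}
Let $\widehat H$ be the operator $H$ formed from $\widehat S=S\otimes I_{rq}$, $M\otimes I_q$ and $\sigma$. It is related to the operator of Proposition~\ref{prop:building} by
\[
\widehat H(P'\otimes P'',Q'\otimes Q'')(E\otimes Y)=\big(H(P',Q')E\big)\otimes(P''YQ'').
\]
We expand $\widehat H(P(\Delta),Q)$ in powers of $\tau$. By Proposition~\ref{prop:building}(b), the terms of order $1$ and $\tau$ annihilate every $V\otimes Y$, and the term of order $\tau^2$ has zero compression to the space of these matrices. By (b) and (c), the term of order $\tau^3$ yields
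\[
\ip{\widehat H(P(\Delta),Q)(V\otimes Y)}{V\otimes Y}=\tau^3\ip{\mathcal E(Y)+(\Delta\otimes I_q)Y}{Y}+\calO(\tau^4)\|Y\|_F^2 .
\]
Note that $(\Delta\otimes I_q)U(c)=U(\Delta c)$, so $\mathcal U$ and $\mathcal U^\perp$ are invariant under $\Delta\otimes I_q$.

Split $\C^{9rq\times3q}$ into $\mathcal V=V\otimes\mathcal U$, $V\otimes\mathcal U^\perp$ and $V^\perp\otimes\C^{rq\times q}$. On the first two summands we use $Y$ as the coordinate of $V\otimes Y$, with the orthonormal basis $U(e_j)/\sqrt q$ of $\mathcal U$. The Hermitian form of $\widehat H(P(\Delta),Q)$ then has the block matrix
\[
\begin{bmatrix}
\tau^3\Delta+\calO(\tau^4)&\calO(\tau^4)&\calO(\tau^2)\\
\calO(\tau^4)&\tau^3H_1+\calO(\tau^4)&\calO(\tau^2)\\
\calO(\tau^2)&\calO(\tau^2)&H_2
\end{bmatrix},
\]
where $H_1\succeq I/(2\omega)$ and, by Proposition~\ref{prop:building}(a), $H_2\succeq\Omega(1)I$. Eliminating with the third diagonal block changes the leading four blocks by $\calO(\tau^4)$. Eliminating with the second one then changes the first by $\calO(\tau^5)$. Thus a congruence by a matrix $I+\calO(\tau)$ produces
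\[
\tau^3(\Delta-\Phi(\Delta))\oplus H_1'\oplus H_2,\qquad H_1'\succeq\Omega(\tau^3)I .
\]
Here $\Phi(\Delta)\in\F^{r\times r}$ is Hermitian, continuous in $\Delta$, and $\calO(\tau)$ uniformly in $\Delta$. So $\Phi$ maps the ball $\|\Delta\|_2\le1/(2\omega)$ into itself, and it has a fixed point $\Delta$ by Brouwer's theorem. For this $\Delta$, the operator $\widehat H(P(\Delta),Q)$ is positive semidefinite, its nonzero eigenvalues are $\Omega(\tau^3)$, and its kernel has a basis
\[
E_j=V\otimes U(e_j)+\calO(\tau),\qquad j=1,\dots,r,
\]
with entries in $\F$.

\emph{Step 3: A rational solution.}
The columns of the matrices $\widehat S^a(V\otimes U(e_j))$, $a=0,1,2$, $j=1,\dots,r$, are exactly the $9rq$ coordinate vectors. We can therefore define a matrix $Z=I+\calO(\tau)$ by
\[
Z\widehat S^a(V\otimes U(e_j))=\widehat S^aE_j .
\]
It commutes with $\widehat S$, since $\widehat S^3=0$. For $\widetilde P=Z^*P(\Delta)Z$, this implies
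$\ip{\widehat H(\widetilde P,Q)E}{E}=\ip{\widehat H(P(\Delta),Q)(ZE)}{ZE}$.
Hence $\widehat H(\widetilde P,Q)$ has kernel $\mathcal V$ and satisfies $\widehat H(\widetilde P,Q)\succeq\Omega(\tau^3)\Pi$, where $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$. Also, $\widetilde P=P_0\otimes G+\calO(\tau)$.

Let $\widehat{\mathcal L}$ be the space of Hermitian $P$ over $\F$ for which $\widehat H(P,Q)$ vanishes on $\mathcal V$. It is given by rational linear equations of polynomial size. Consider the convex set
\[
\mathcal K=\{P\in\widehat{\mathcal L}:\ \|P-P_0\otimes G\|_F^2\le\tau,\ \ \widehat H(P,Q)\succeq\tau^4\Pi\}.
\]
It contains the ball of radius $\tau^4$ around $\widetilde P$ in $\widehat{\mathcal L}$. Indeed, within this ball $\widehat H(P,Q)$ changes by a self-adjoint operator of norm $\calO(\tau^4)$ that vanishes on $\mathcal V$.

Exact symmetric elimination decides in polynomial time whether a rational point lies in $\mathcal K$, and otherwise gives a separating hyperplane. If such a convex set lies in a known ball of radius $r_1$ and contains some ball of radius $r_0$, the ellipsoid method finds a rational point in it in time polynomial in the size of the data and in $\log(r_1/r_0)$; see~\cite[Chapter~3]{GLS1988}. Working in a rational orthogonal basis of $\widehat{\mathcal L}$ whose elements have norms in $[1,2]$, we thus obtain a rational $P\in\mathcal K$ in polynomial time. The fixed point $\Delta$ is never computed. The matrix $P$ is positive definite, and $\widehat H(P,Q)$ is positive semidefinite with kernel exactly $\mathcal V$.

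\emph{Step 4: A rational matrix $A$.}
The matrix $P$ need not have a rational Cholesky factor, so we factor $P\otimes I_m$ for a suitable $m$ instead. Subtracting the largest possible square from a positive integer $d$ leaves at most $2\sqrt d$. Repeating this writes $d=d_1^2+\dots+d_k^2$ with $k\le\log_2\log_2(4d)+5$. The classical recursion
\[
J_0=[0],\qquad J_i=\begin{bmatrix}d_iI&J_{i-1}\\J_{i-1}&-d_iI\end{bmatrix}
\]
yields a symmetric integer matrix of size $2^k$ with $J_k^2=dI$. Hence, for every positive rational $d$, the matrix $dI_m$ has a rational symmetric square root whenever $m$ is a power of two exceeding a constant times the bit length of $d$. Applying this to the pivots of an $LDL^*$ factorization of $P$, we find in polynomial time a number $m$ and a rational square matrix $C$ over $\F$ with $C^*C=P\otimes I_m$. The algorithm returns $h=\tau^5$ and
\[
A=\lambda I+(\widehat N\oplus\widehat M),\qquad\widehat N=C(\widehat S\otimes I_m)C^{-1},\qquad\widehat M=R^{-1}(M\otimes I_q)R .
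\]

\emph{Step 5: Proof of (i) and (ii).}
With $C_0=P_0^{1/2}\otimes G^{1/2}$, we can write $P=(C_1C_0)^*(C_1C_0)$, where $C_1=I+\calO(\tau^{1/2})$. Replacing $C$ by $(C_1C_0)\otimes I_m$ changes $A$ by a unitary similarity, which affects none of the claims. After this replacement, in the spectral norm,
\[
\widehat N=N_0\otimes I+\calO(\tau^{1/2}),\qquad\widehat M=M\otimes I+\calO(\tau^2).
\]
On sets that are bounded in the spectral norm, $K_{N,M}$ is Lipschitz continuous in $N$ and $M$, with a constant independent of their sizes. Hence $(\widehat N,\widehat M)$ is dominant, and both matrices have norm less than $\rho$. By~\eqref{eq:metric}, $\kappa(\widehat N,\widehat M)=\sigma$. This proves (i).

Let $(E_0,F_0)$ be a normalized top pair of $K_{N_0,M}$, so that $E_0$ is a multiple of $P_0^{1/2}V$. By~\eqref{eq:metric}, the top space of $K_{\widehat N,\widehat M}$ consists of the matrices $(C_1\otimes I_m)(E_0\otimes Y)R$ with
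\begin{equation}\label{eq:Y}
Y=\sum_{k=1}^m\big(G^{1/2}U(c^{(k)})\big)\otimes e_k,\qquad c^{(1)},\dots,c^{(m)}\in\C^r .
\end{equation}
The normalized top pairs are thus of the form $(E_0\otimes Y,F_0\otimes Y)+\calO(\tau^{1/2})$ with $\|Y\|_F=1$, and every such $Y$ occurs.

For the data $N_0\otimes I$, $M\otimes I$, $E_0\otimes Y$, $F_0\otimes Y$, the matrices in~\eqref{eq:Gamma} are $\Gamma_1^0\otimes YY^*$ and $\Gamma_2^0\otimes Y^*Y$, where $\Gamma_1^0,\Gamma_2^0$ belong to $N_0,M,E_0,F_0$. By Proposition~\ref{prop:block}, $\|\Gamma_1^0\|_F^2+\|\Gamma_2^0\|_F^2=\gamma^2$. The sums in~\eqref{eq:Gamma} have a fixed number of terms, so they too are Lipschitz continuous independently of the dimension, when $N,M$ are measured in the spectral norm and all other matrices in the Frobenius norm. Proposition~\ref{prop:block} now gives
\[
\condtwo(f,A)=\gamma\max_Y\|Y^*Y\|_F+\calO(\tau^{1/2}),
\]
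with the maximum over all $Y$ of the form~\eqref{eq:Y} with $\|Y\|_F=1$. Since $Y^*Y=\sum_kU(c^{(k)})^*GU(c^{(k)})$, the triangle inequality bounds this maximum by $\nu_G$, and a single nonzero $c^{(k)}$ attains the bound. Therefore $|\condtwo(f,A)-\gamma\nu(\mathcal X)|\le\varepsilon/2+\calO(\tau^{1/2})\le3\varepsilon/4$.

\emph{Step 6: Proof of (iii).}
By (i), the resolvents of all matrices within a fixed distance of $A$ are bounded on a fixed circle around $\lambda$. By the Cauchy integral, the map $A'\mapsto L_f(A',\cdot)$ and its first two derivatives are then bounded near $A$, independently of the input. Dominance and $\widehat H(P,Q)\succeq\tau^4\Pi$ show that the gap $\delta$ in~\eqref{eq:gap} is $\Omega(\tau^4)$. For perturbations of norm at most $h=\tau^5$, the remainder in~\eqref{eq:expansion} is thus $\calO(h^2\tau^{-4})$, so $\Lambda_h(A)=\condtwo(f,A)+\calO(\tau)$. Finally, $\condabs(f,\cdot)$ is Lipschitz continuous near $A$. Moving $A$ by at most $h^2$ therefore changes $\Lambda_h$ by $\calO(h)$.\hfill\qed
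\end{proof}

\section{Hardness of the level-2 condition number for some classes of functions}\label{sec:hardness}

By Theorem~\ref{the:main}, lower bounds for approximating $\nu$ carry over to the level-2 condition number. In this section $f$ is fixed, the input is a rational matrix, and running times refer to its bit length. We rely on two results from the literature. The \emph{exponential time hypothesis} (ETH) states that 3-SAT instances of size $\ell$ cannot be solved in time $2^{o(\ell)}$.

\begin{theorem}[Motzkin and Straus~\cite{MotzkinStraus1965}]\label{the:ms}
For a graph on $\{1,\dots,r\}$ with clique number $w$, the maximum of $\sum_{\{j,l\}\text{ edge}}x_jx_l$ over all $x\ge0$ with $\sum_jx_j=1$ equals $\frac12(1-\frac1w)$.
\end{theorem}

\begin{theorem}[Barak et al.; Theorems~2.5 and~9.4 in~\cite{BarakEtAl2012}]\label{the:24}
Assume ETH and let $0<\alpha<1/2$. No polynomial-time algorithm approximates $\|B\|_{2\to4}=\max_{x\ne0}\|Bx\|_4/\|x\|_2$ for $B\in\R^{p\times p}$ within a factor $\exp((\log p)^\alpha)$.
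\end{theorem}

The use of Theorem~\ref{the:ms} to show hardness of optimization over spheres is standard; see, e.g.,~\cite{HillarLim2013}.

\begin{corollary}\label{cor:hard}
Let $f$ satisfy Assumption~\ref{ass:main}, and consider rational matrices $A\in\F^{n\times n}$ with the properties in Theorem~\ref{the:main}(i).
\begin{itemize}
\item[(i)] Approximating $\condtwo(f,A)$ with relative error at most $n^{-2}$ is NP-hard under Turing reductions.
\item[(ii)] Assume ETH and let $0<\alpha<1/2$. No polynomial-time algorithm approximates $\condtwo(f,A)$ within a constant factor, or within a factor $\exp((\log n)^\alpha)$.
\end{itemize}
In particular, both statements hold for $e^A$, $\log A$, $A^{1/2}$ and $A^{-1/2}$ with real $A$.
\end{corollary}
\begin{proof}
(i) Consider a graph with $r$ vertices, $k\ge1$ edges and clique number $w$. For $c\in\C^r$, each edge $\{j,l\}$ and each sign, form the column vector consisting of $c_j\pm c_l$ and the entries $c_i$, $i\ne j,l$. Let $X(c)$ be the block diagonal matrix with these $q=2k$ columns as its blocks, and let $\mathcal X=\{X(c):c\in\C^r\}$. For $\|c\|_2=1$, the matrix $X(c)^*X(c)$ is diagonal with entries $1\pm2\operatorname{Re}(c_j\overline{c_l})$. Hence
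\[
\|X(c)\|_F^2=2k,\qquad\|X(c)^*X(c)\|_F^2=2k+8\sum_{\{j,l\}\text{ edge}}\big(\operatorname{Re}c_j\overline{c_l}\big)^2 .
\]
Theorem~\ref{the:ms} with $x_j=|c_j|^2$ gives
\[
\nu(\mathcal X)^2=\frac{k+2-2/w}{2k^2}.
\]
For different $w\le r$, these values differ by a factor of at least $1+2/(3kr^2)$.

Apply Theorem~\ref{the:main} to $\mathcal X$ and to the span of $e_1^T\in\C^{1\times rq}$, for which $\nu=1$. Both resulting matrices have size $n\ge18rk$. We choose $\varepsilon$ so that the relative error in Theorem~\ref{the:main}(ii) is at most $(18rk)^{-2}$ in both cases. Given approximations of the two level-2 condition numbers with relative error $n^{-2}$, the square of their quotient approximates $\nu(\mathcal X)^2$ with relative error at most $9(18rk)^{-2}$. This determines $w$, which is NP-hard to compute.

(ii) Let $B\in\R^{p\times p}$ be nonzero. By scaling and rounding, at the cost of a constant factor in the norm, we may assume that its entries are integers of polynomial magnitude. Let $b$ be their largest modulus, so that $b\le\|B\|_{2\to4}$, and put $s=p^2$. Let $X(c)$ be the diagonal matrix whose diagonal consists of $sBc$ followed by $s^3$ copies of $bc$. For $\|c\|_2=1$,
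\[
s^3b^2\le\|X(c)\|_F^2\le2s^3b^2,\qquad
\|X(c)^*X(c)\|_F^2=s^4\|Bc\|_4^4+s^3b^4\|c\|_4^4 .
\]
The last term is at most $s^4\|B\|_{2\to4}^4$, and admitting complex $c$ increases the maximum of $\|Bc\|_4$ by a factor of at most $\sqrt2$. For $\mathcal X=\{X(c):c\in\C^p\}$, the number $sb^2\nu(\mathcal X)$ is therefore within an absolute constant factor of $\|B\|_{2\to4}^2$.

Apply Theorem~\ref{the:main} with an inverse polynomial $\varepsilon\le\gamma\nu(\mathcal X)/2$. The size $n$ of the resulting matrix is polynomial in $p$. An algorithm as in the statement would thus approximate $\|B\|_{2\to4}$ within $\exp((\log p)^{\alpha'})$ for any fixed $\alpha'\in(\alpha,1/2)$ and all large $p$. This contradicts Theorem~\ref{the:24}.\hfill\qed
\end{proof}

For functions of Stieltjes type, we can now say which ones admit an efficiently computable extension of~\eqref{eq:hpd} to non-Hermitian matrices, provided that $\mathrm P\ne\mathrm{NP}$ and that the rationality condition holds.

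\begin{corollary}\label{cor:dichotomy}
Let $f$ be of Stieltjes type at $\lambda\in\mathbb{Q}$ and satisfy Assumption~\ref{ass:main}(i).
\begin{itemize}
\item[(i)] If $f(z)=a+b/(z+t)$, then $\condtwo(f,A)=2|b|\,\|(A+tI)^{-1}\|_2^3$ whenever $A+tI$ is nonsingular.
\item[(ii)] Otherwise, for every $\rho>0$, both conclusions of Corollary~\ref{cor:hard} hold for real matrices with $\|A-\lambda I\|_2<\rho$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is~\eqref{eq:inverse}. If $f$ is not of this form, the support of $\mu$ in~\eqref{eq:stieltjes} has at least two points. Then Assumption~\ref{ass:main}(ii) holds, $\F=\R$, and $\rho$ can be prescribed in Theorem~\ref{the:main}.\hfill\qed
\end{proof}

For instance, part (ii) applies at $\lambda=1$ to a function as simple as $1/z+1/(z+1)$. It also shows that bounding the departure from normality by a small constant in the spectral norm, or confining the field of values to a small disk around $\lambda$, does not make the problem tractable.

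\begin{remark}
The largest singular value of $L_f(A,\cdot)$ is highly multiple for our matrices. This is unavoidable: If it is simple, Lemma~\ref{lem:first_order} gives the level-2 condition number from a single singular pair. Nevertheless, the difficulty is not an artifact of the limit $h\to0$. By Theorem~\ref{the:main}(iii), the proof of Corollary~\ref{cor:hard} applies unchanged to the maximal difference quotient $\Lambda_h$, with $h$ as part of the input, even if the matrices are first perturbed arbitrarily by up to $h^2$. It is this kind of quotient that is maximized numerically, for a fixed step size, in~\cite[Section~3.4]{ArslanReltonSchweitzer}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

In the Frobenius norm, the level-1 condition number of $f(A)$ is a singular value of a matrix of polynomial size. Under Assumption~\ref{ass:main}, the level-2 condition number in contrast encodes a quartic optimization problem over an arbitrary subspace of matrices. It is therefore NP-hard to compute and, under ETH, hard to estimate within any constant factor. For functions of Stieltjes type that satisfy this assumption, the hard matrices occur arbitrarily close to $\lambda I$. Thus the Hermitian structure in~\eqref{eq:hpd} and the special form of the inverse in~\eqref{eq:inverse} are both essential.

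Two questions remain open. Assumption~\ref{ass:main}(ii) fails at every point for quotients of a polynomial of degree at most three by one of degree at most one. This family contains the inverse, but also $z^2$, $z^3$ and $z+1/z$, whose complexity we have not determined. Furthermore, our reduction does not address the structured level-2 condition numbers of~\cite{ArslanReltonSchweitzer}, and it would be useful to know which structures make the problem tractable.

\begin{thebibliography}{99}

\bibitem{Higham2008}
N.~J. Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia, 2008.

\bibitem{Demmel1987}
J.~W. Demmel, On condition numbers and the distance to the nearest ill-posed problem, Numer.\ Math. 51 (1987) 251--289.

\bibitem{Higham1995}
D.~J. Higham, Condition numbers and their condition numbers, Linear Algebra Appl. 214 (1995) 193--213.

\bibitem{HighamRelton2014}
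N.~J. Higham, S.~D. Relton, Higher order Fr\'echet derivatives of matrix functions and the level-2 condition number, SIAM J.\ Matrix Anal.\ Appl. 35 (2014) 1019--1037.

\bibitem{Schweitzer2023}
M.~Schweitzer, Integral representations for higher-order Fr\'echet derivatives of matrix functions: Quadrature algorithms and new results on the level-2 condition number, Linear Algebra Appl. 656 (2023) 247--276. arXiv:2203.03930.

\bibitem{ArslanReltonSchweitzer}
B.~Arslan, S.~D. Relton, M.~Schweitzer, Structured level-2 condition numbers of matrix functions, arXiv:2304.14077 (2023).

\bibitem{Kato1976}
T.~Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

\bibitem{Lieb1989}
E.~H. Lieb, Two theorems on the Hubbard model, Phys.\ Rev.\ Lett. 62 (1989) 1201--1204.

\bibitem{EvansHoeghKrohn1978}
D.~E. Evans, R.~H{\o}egh-Krohn, Spectral properties of positive maps on $C^*$-algebras, J.\ London Math.\ Soc.\ (2) 17 (1978) 345--355.

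\bibitem{HarrowMontanaro2013}
A.~W. Harrow, A.~Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, J.\ ACM 60 (2013) 3:1--3:43.

\bibitem{KempeKitaevRegev2006}
J.~Kempe, A.~Kitaev, O.~Regev, The complexity of the local Hamiltonian problem, SIAM J.\ Comput. 35 (2006) 1070--1097.

\bibitem{PeyrlParrilo2008}
H.~Peyrl, P.~A. Parrilo, Computing sum of squares decompositions with rational coefficients, Theoret.\ Comput.\ Sci. 409 (2008) 269--281.

\bibitem{GLS1988}
M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

\bibitem{MotzkinStraus1965}
T.~S. Motzkin, E.~G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad.\ J.\ Math. 17 (1965) 533--540.

\bibitem{BarakEtAl2012}
B.~Barak, F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~Kelner, D.~Steurer, Y.~Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in: Proc.\ 44th ACM Symposium on Theory of Computing, 2012, pp. 307--326. Full version: arXiv:1205.4484.

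\bibitem{HillarLim2013}
C.~J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J.\ ACM 60 (2013) 45:1--45:39.

\end{thebibliography}

\end{document}
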